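# The Price of Composing Transports: Minimax Additive Optimal Transport Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive optimal transport regression replaces the sum in an additive model by a composition of $p$ centered transports, with the aim of avoiding the curse of dimensionality. We determine how far this aim is met for responses in Wasserstein space. For independent predictors and components of smoothness $\beta$, the minimax squared error is of exact order $\min\{1,p\,n^{-\beta/(2\beta+1)}\}$ once $p$ exceeds a multiple of $\log\log n$. This is the Euclidean additive rate with $\sqrt n$ in place of $n$, so the required sample size $p^{2+1/\beta}$ is the square of the Euclidean one. The upper bound allows unknown components, unknown order and non-vanishing noise, and assumes no Lipschitz continuity of the transports. Weak dependence brings the curse back. Under a Gaussian autoregressive design with correlation $\rho$, the logarithm of the required sample size is of order $\log p+\rho^2p$.

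## 1 INTRODUCTION

We consider regression of a random probability distribution $Y$ on a predictor $\mathbf X\in[0,1]^p$, where $p$ may grow with the sample size $n$. For scalar responses, unrestricted smoothing needs a sample that is exponential in $p$, and additivity removes this obstacle. With independent predictors and $\beta$-smooth components, the squared error is of order $p\,n^{-2\beta/(2\beta+1)}$ (Stone, 1985; Raskutti et al., 2012). About $p^{1+1/(2\beta)}$ observations are therefore enough.

Distributions cannot be added. Song and Müller (2025) proposed additive optimal transport regression (ADOPT), in which each predictor determines a transport and the transports act one after another on a base distribution. They proved consistency for one component when the others are known and the noise tends to zero.

Whether ADOPT avoids the curse of dimensionality cannot be decided from a rate for fixed $p$. A composition of $p$ maps with Lipschitz constant $C>1$ can magnify an error by $C^p$, so the curse may survive in the constant. We answer the question jointly in $n$ and $p$.

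1. **Under independence, composition squares the sample complexity.** For uniform predictors, uniformly consistent estimation is possible exactly when $p^{2+1/\beta}/n\to0$. For $p\gtrsim\log\log n$ we find the minimax risk up to constants (Theorem 1).
2. **Irregular transports are not the cause.** The loss persists for homeomorphisms whose slopes are arbitrarily close to one (Theorem 2).
3. **Under dependence, the curse returns.** Every stationary, absolutely regular design with uniform marginals and dependent neighbors requires exponentially many observations, even without noise. For Gaussian autoregressive designs, polynomially many suffice exactly when $\rho^2=O(\log p/p)$ (Theorem 3).

The first two results come from one identity. A centered monotone transport preserves the expected distance between two points. Errors therefore accumulate at most linearly along the composition. We construct compositions in which centered errors do accumulate linearly, although in a sum they would grow only like $\sqrt p$. Dependence destroys the identity, and two correlated centered transports can then produce a systematic expansion.

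**Outline of the paper**: Section 2 discusses earlier work and Section 3 gives the preliminaries. Section 4 contains the model, the estimator and the theorems, and Section 5 a discussion. All proofs are in Supplement Section A.

## 2 RELATED WORK

Fréchet regression (Petersen and Müller, 2019) targets conditional means in metric spaces. Additive versions exist for Hilbertian responses (Jeon and Park, 2020), transformed densities (Han et al., 2020) and Lie groups (Lin et al., 2023). Choi et al. (2026) impose additivity on the conditional Fréchet function and obtain rates for fixed $p$. In all these models the components are added in a linear space.

Compositions of geodesic transports appear in the parametric model of Zhu and Müller (2023) and in ADOPT. We know of no earlier minimax bound for ADOPT with growing $p$. Rates for compositions of smooth functions (Horowitz and Mammen, 2007; Schmidt-Hieber, 2020) keep the number of composed functions fixed. For Euclidean additive models with growing $p$, Ferrere et al. (2026) treat dependent designs whose joint density is bounded above and below uniformly in $p$.

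Our proofs borrow ideas from several areas.

- The upper bound adapts the rounding of monotone branching programs by Meka and Zuckerman (2013, Lemma 2.7).
- The main lower bound builds a discrete analogue of a sticky flow (Gawędzki and Horvai, 2004). It is analyzed with a convex test function, in the spirit of Yamada and Watanabe (1971).
- The amplification steps use dithered quantization (Gray and Stockham, 1993) and the square-root potential from channel polarization (Arıkan, 2009; Guruswami and Xia, 2015).
- The construction for dependent designs is a ratchet of the kind behind Parrondo's paradox (Harmer and Abbott, 1999).

## 3 PRELIMINARIES

### 3.1 Fréchet regression in Wasserstein space

Let $(\mathcal W,d)$ be the space of distributions on $[0,1]$ with the 2-Wasserstein metric. We identify a distribution with its quantile function. Then $\mathcal W$ is a closed convex subset of $L^2[0,1]$ and $d$ is the $L^2$ distance. The Fréchet mean $\mathbb E_\oplus$, conditional or not, is the ordinary expectation of quantile functions.

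Fix $\beta,L>0$ and put $k=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_\beta$ is the maximum of $\|f\|_\infty,\dots,\|f^{(k)}\|_\infty$ and the $(\beta-k)$-Hölder constant of $f^{(k)}$.

### 3.2 Centered optimal transports

A geodesic transport in $\mathcal W$ is the push-forward by a nondecreasing map. It acts on quantile functions by composition.

**Definition 1.** *A measurable map $T:[0,1]^2\to[0,1]$ is* admissible *for the predictor $X_j$ if*

- *(T1) $T(x,\cdot)$ is nondecreasing for every $x$;*
- *(T2) $\mathbb E\,T(X_j,u)=u$ for every $u$;*
- *(T3) $\|T(\cdot,u)-u\|_\beta\le L$ for every $u$.*

*For $0<\eta\le1/2$, an admissible map is* $\eta$-regular *if every $u\mapsto T(x,u)-u$ is $\eta$-Lipschitz and vanishes at $0$ and $1$.*

In ADOPT, $T(x,\cdot)$ is the optimal map from $\mathbb E_\oplus g_j(X_j)$ to a distribution $g_j(x)$, and (T2) is the centering in condition (A6) of Song and Müller (2025). Conversely, an admissible map arises in this way from the distributions $g_j(x)$ with quantile functions $T(x,\cdot)$. Condition (T3) concerns smoothness in the predictor only.

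**Lemma 1.** *If $T$ is admissible for $X_j$ and $(U,U')$ is independent of $X_j$, then*
$$\mathbb E|T(X_j,U)-T(X_j,U')|=\mathbb E|U-U'|.$$

Indeed, for $u\ge u'$ the variable $T(X_j,u)-T(X_j,u')$ is nonnegative and has mean $u-u'$.

## 4 ADDITIVE OPTIMAL TRANSPORT REGRESSION IN HIGH DIMENSIONS

### 4.1 Population Model

Let $\mathbf X$ have law $P$. The model consists of all laws of $(\mathbf X,Y)$ with
$$\mathbb E_\oplus[Y\mid\mathbf X=\mathbf x]=m(\mathbf x)=T_{j_p}(x_{j_p},\cdot)\circ\cdots\circ T_{j_1}(x_{j_1},\cdot)\circ\mu. \tag{1}$$
The base $\mu\in\mathcal W$, the admissible maps $T_j$ and the ordering $(j_1,\dots,j_p)$ of the predictors are unknown. This covers $Y=\varepsilon(m(\mathbf X))$ for any perturbation map $\varepsilon$ that is independent of $\mathbf X$ and satisfies $\mathbb E_\oplus\varepsilon(\nu)=\nu$ for all $\nu$. Our lower bounds use responses of this form. Under independence, (T2) gives $\mu=\mathbb E_\oplus Y$. Under dependence we treat $\mu$ as a free parameter.

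For $n$ independent observations, define
$$R(n,P)=\inf_{\hat m}\ \sup\ \mathbb E\int d^2\{\hat m(\mathbf x),m(\mathbf x)\}\,dP(\mathbf x),\qquad n_t(P)=\min\{n:R(n,P)\le t\},$$
where the supremum is over the model. Write $R_\eta$ for the minimax risk when all components are $\eta$-regular. Let $P_0$ be the uniform law on $[0,1]^p$, and set
$$\alpha_{n,p}=\min\{1,\ p\,n^{-\beta/(2\beta+1)}\},\qquad\theta=\frac{2\beta}{2\beta+1}.$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta$, $L$ and $\eta$.

### 4.2 Estimation

The estimator is least squares over compositions of finite tables. It does not use $P$.

**Algorithm 1 (Tabulated transport regression).**

1. Put $N=\lceil n^{\beta/(2\beta+1)}\rceil$ and $\mathbb G=\{0,1/N,\dots,1\}$. Let $\mathcal N$ be a smallest $1/N$-net of $\{f:\|f\|_\beta\le L\}$ in the supremum norm.
2. A *table* assigns some $f_v\in\mathcal N$ to each $v\in\mathbb G$. At predictor value $x$, it sends $v$ to a point of $\mathbb G$ nearest to $v+f_v(x)$.
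3. Let $\mathcal F$ consist of all compositions of the form (1), in any order, in which each $T_j$ is a table and $\mu$ is nondecreasing, $\mathbb G$-valued and constant between grid points.
4. Minimize $\sum_i\|Y_i-f(\mathbf X_i)\|_2^2$ over $f\in\mathcal F$. Let $\hat m(\mathbf x)$ be the projection of the fitted value at $\mathbf x$ onto $\mathcal W$.

**Theorem 1.** *For every product law $P$ and all $n,p$, the risk of $\hat m$ is at most $C\alpha_{n,p}$. For all $n$ and $p\ge12$,*
$$c\,\alpha_{n,p}^{\,1+\theta^{\lfloor p/2\rfloor}}\ \le\ R(n,P_0)\ \le\ C\,\alpha_{n,p}.$$
*In particular, if $p\ge12+C\log\log(3n)$, then*
$$R(n,P_0)\asymp\min\{1,\ p\,n^{-\beta/(2\beta+1)}\}.$$

It follows that $n_t(P_0)\asymp p^{2+1/\beta}$ for each sufficiently small fixed $t$. The theorem also bears on fixed $p\ge12$. There the univariate rate is unattainable under (T1)–(T3) alone, and the best exponent tends geometrically in $p$ to half the univariate exponent.

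All our lower bounds hold with known order and known base. The one in Theorem 1 uses a point mass as the base, and some steep transports. The next result shows that neither is responsible for the squaring.

**Theorem 2.** *Fix $0<\eta\le1/2$.*

*(a) If $p\ge C\log(2n)$, then $R_\eta(n,P_0)\asymp\alpha_{n,p}$.*

*(b) If $n\log(2n)\le c\,p^{2+1/\beta}$, then $R_\eta(n,P_0)\ge c$, even when $\mu$ is known to be the uniform distribution.*

### 4.3 Dependent Predictors

Let $I(P)$ be the total correlation of $P$, that is, its Kullback–Leibler divergence from the product of its marginals. A stationary sequence is *absolutely regular* if the joint law of $(X_j)_{j\le0}$ and $(X_j)_{j\ge g}$ approaches the product of their laws in total variation as $g\to\infty$.

**Theorem 3.**

*(a) For every $P$, if $\alpha_{n,p}<1$, the risk of $\hat m$ is at most $C\{1+I(P)\}/\log(1/\alpha_{n,p})$.*

*(b) Let $(X_j)$ be stationary and absolutely regular with uniform marginals, and suppose that $X_1$ and $X_2$ are dependent. Let $P$ be the law of $(X_1,\dots,X_p)$. There is $c'>0$, depending also on the process, such that $R_\eta(n,P)\ge c$ whenever $\log(2n)\le c'p$. This holds even if $\mu$ is uniform and $Y=m(\mathbf X)$.*

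*(c) Let $P_\rho$ be the Gaussian copula with correlations $\rho^{|i-j|}$. For each sufficiently small fixed $t$ and all large $p$, uniformly in $|\rho|\le1/2$,*
$$\log n_t(P_\rho)\asymp\log p+\rho^2p,$$
*with constants that may depend on $t$.*

Part (b) has no Euclidean counterpart. For bounded scalar responses, truncated least squares over additive splines needs only polynomially many observations under every design.

## 5 DISCUSSION

Centering is introduced in additive models for identifiability. For composed transports it also provides stability. Together with monotonicity and independence, it keeps the sample complexity polynomial in $p$. Under dependence, a Lipschitz bound on each transport cannot take over this role, however close to one the fixed bound is. Guarantees for many correlated predictors need further restrictions, for instance on the distortion of the whole composition.

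Three questions remain open. Algorithm 1 is an exhaustive search, and we do not know whether its rate is attainable in polynomial time. For a uniform base we have found the sample complexity up to a logarithm, but not the full rate. For bounded $p$, Theorem 1 brackets the exponent without determining it.

## References

Arıkan, E. (2009). Channel polarization. *IEEE Trans. Inform. Theory* 55.

Choi, C., Song, W., Müller, H.-G. and Park, B. U. (2026). Additive Fréchet regression for random objects. arXiv:2611.26614.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gawędzki, K. and Horvai, P. (2004). Sticky behavior of fluid particles in the compressible Kraichnan model. *J. Stat. Phys.* 116.

Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Trans. Inform. Theory* 39.

Guruswami, V. and Xia, P. (2015). Polar codes: speed of polarization and polynomial gap to capacity. *IEEE Trans. Inform. Theory* 61.

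Han, K., Müller, H.-G. and Park, B. U. (2020). Additive functional regression for densities as responses. *J. Amer. Statist. Assoc.* 115.

Harmer, G. P. and Abbott, D. (1999). Losing strategies can win by Parrondo's paradox. *Nature* 402.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.

Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *Ann. Statist.* 48.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Lancaster, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 44.

Lin, Z., Müller, H.-G. and Park, B. U. (2023). Additive models for symmetric positive-definite matrices and Lie groups. *Biometrika* 110.

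Meka, R. and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* 42. Numbering as in arXiv:0910.4122.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Song, W. and Müller, H.-G. (2025). ADOPT: Additive optimal transport regression. arXiv:2512.08118.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11.

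Zhu, C. and Müller, H.-G. (2023). Geodesic optimal transport regression. arXiv:2312.15376.

# Supplementary Materials

## A Technical Details

### A.1 Notation and standard results

Write $\|f\|_P^2=\int\|f(\mathbf x)\|_2^2\,dP(\mathbf x)$. We call the maps in a composition *layers*, and the successive images of a point *states*. Unused predictors receive the identity layer. Under independence the states form a martingale, by (T2).

We use three standard facts. The first is due to Kolmogorov and Tikhomirov (1959); for the others see Tsybakov (2009, Chapter 2).

- **(F1)** The net in Algorithm 1 satisfies $\log|\mathcal N|\le CN^{1/\beta}$.
- **(F2)** (Varshamov–Gilbert) For $K\ge8$, there are at least $2^{K/8}$ vectors in $\{\pm1\}^K$ with pairwise Hamming distances at least $K/8$.
- **(F3)** (Fano) Suppose that regression functions indexed by $\Omega$ have pairwise squared distances at least $s$. If the laws of the sample have pairwise Kullback–Leibler divergences at most $\frac12\log|\Omega|-\log2$, then the minimax risk is at least $s/8$.

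**Bumps.** Fix an odd integer $k_0\ge\beta+2$ and let $\psi(x)=\sin^{k_0}(2\pi x)\mathbf 1_{[0,1]}(x)$. For uniform $X$, the law of $\psi(X)$ is symmetric and $c_\psi=\mathbb P\{\psi(X)\ge1/2\}>0$. For $s\in[-1,1]^K$, put
$$h_s(x)=\sum_{l=1}^Ks_l\,\psi(Kx-l+1).$$
The terms live on the $K$ equal *bins* of $[0,1]$. We have $|h_s|\le1$, $\int h_s=0$ and $\|h_s\|_\beta\le CK^\beta$. If $s$ is a sign vector, $h_s(X)$ has the law of $\psi(X)$.

For small $r>0$, let $\mathcal H_r$ be the set of functions $h_s$ obtained from (F2) with $K=\lceil r^{-1/\beta}\rceil$. Then $\log_2|\mathcal H_r|\ge r^{-1/\beta}/8$, and $\|rh\|_\beta\le C$ for $h\in\mathcal H_r$. Distinct $h,h'\in\mathcal H_r$ satisfy
$$\langle h,h'\rangle\le\tfrac34\|\psi\|_2^2,\qquad\mathbb P\{\pm(h-h')(X)\ge1\}\ge c_\psi/8\quad\text{for each sign}. \tag{S.1}$$

We also fix a Lipschitz function $\chi_0:[0,1]\to[0,1]$ that equals one on $[1/4,3/4]$ and vanishes at $0$ and $1$.

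**Threshold noise.** Let $U$ be uniform and independent of $\mathbf X$, and let $\varepsilon$ be the push-forward by $v\mapsto\mathbf 1\{v>U\}$. This map is nondecreasing and has mean $v$, so $\varepsilon$ is a perturbation map.

### A.2 Proof of Theorem 1

**Upper bound.** We may assume $\alpha_{n,p}<1$, so that $p\le N$.

**Lemma 2.** *For every $P$,*
$$\mathbb E\|\hat m-m\|_P^2\le2\min_{f\in\mathcal F}\|f-m\|_P^2+\frac{16\log|\mathcal F|}{n}.$$

There are $p!$ orders, at most $4^N$ bases and $|\mathcal N|^{N+1}$ tables for each predictor. By (F1),
$$n^{-1}\log|\mathcal F|\le Cn^{-1}pN^{1+1/\beta}\le C\alpha_{n,p}. \tag{S.2}$$

Given $m$, choose its order, and choose tables $S_j$ with $|S_j(x,v)-T_j(x,v)|\le2/N$ on $[0,1]\times\mathbb G$. Since $\mu$ is monotone, one of the permitted bases is within $2/N$ of it in $L^1$. Let $\tilde m\in\mathcal F$ be the resulting function.

Run both compositions from the same independent uniform quantile level. Let $M_k$ and $\tilde M_k$ be the states after $k$ layers. For a product law and $j=j_k$, Lemma 1 gives
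$$\mathbb E|M_k-\tilde M_k|\le\mathbb E|T_j(X_j,M_{k-1})-T_j(X_j,\tilde M_{k-1})|+\frac2N=\mathbb E|M_{k-1}-\tilde M_{k-1}|+\frac2N.$$
All states lie in $[0,1]$, so
$$\|\tilde m-m\|_P^2\le\mathbb E|M_p-\tilde M_p|\le2(p+1)/N\le4\alpha_{n,p}. \tag{S.3}$$
Lemma 2, (S.2) and (S.3) give the upper bound.

**Lower bound.** The following lemma is the main step. It shows that the linear accumulation in (S.3) occurs for all pairs in a very large family. In Lemmas 3 and 4 the predictors are independent and uniform.

**Lemma 3.** *There is $c>0$ with the following property. Let $q\ge1$, and let $\delta\le c/q$ be a power of two. There are compositions $G_\omega$, $\omega\in\Omega$, of $4q+1$ $\eta$-regular layers, each the identity outside $[1/3,2/3]$, such that*
$$\log|\Omega|\ge cq\,\delta^{-1-1/\beta}$$
*and, for all $\omega\ne\omega'$ and $u\in[0.49,0.51]$,*
$$cq\delta\le\mathbb E|G_\omega(\mathbf X,u)-G_{\omega'}(\mathbf X,u)|\le q\delta.$$

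The next lemma converts separation in mean into separation in mean square.

**Lemma 4.** *Let $M,M'$ be random points of $[1/3,2/3]$, independent of $k$ further predictors. Let $D$ be their difference after $k$ common layers.*

*(a) There is $r_*>0$ such that, for every $r\in(0,r_*]$, one can choose admissible layers depending only on $r$ and $k$ with the following properties. Their composition maps $[1/3,2/3]$ into $[1/4,3/4]$, and $\mathbb ED^2\ge c\,r^{1+\theta^k}$ whenever $\mathbb E|M-M'|\ge r$.*

*(b) There are $\vartheta<1$ and an $\eta$-regular layer, equal to the identity outside $[1/3,2/3]$, whose $k$-fold use gives $9\,\mathbb ED^2\ge3\,\mathbb E|M-M'|-\vartheta^k$.*

Put $q=\lfloor p/12\rfloor$ and $k=\lfloor p/2\rfloor$, so that $4q+2+k\le p$. Let $\delta$ be the largest power of two not exceeding $c_1\alpha_{n,p}/p$, where $c_1$ is a small constant. Then $q\delta\asymp\alpha_{n,p}$.

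Let $\mu$ be the point mass at $1/2$. Apply $G_\omega$, with $\eta=1/2$, followed by the layers of Lemma 4(a) with $r=cq\delta$. The regression function $m_\omega(\mathbf X)$ is a point mass at some $M_\omega\in[1/4,3/4]$. By Lemmas 1, 3 and 4,
$$\mathbb E|M_\omega-M_{\omega'}|\le q\delta,\qquad\|m_\omega-m_{\omega'}\|_{P_0}^2\ge c\,\alpha_{n,p}^{1+\theta^k}\qquad(\omega\ne\omega').$$

Under threshold noise, $Y$ is a point mass at a Bernoulli$(M_\omega)$ variable. For means $v,v'\in[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(v-v')^2\le3|v-v'|$. The laws of the sample therefore have divergences at most $3nq\delta$.

Since $\delta\le c_1n^{-\beta/(2\beta+1)}$, Lemma 3 gives
$$\log|\Omega|\ge c\max\{c_1^{-2-1/\beta}nq\delta,\ c_1^{-1}\},$$
with $c$ independent of $c_1$. For small $c_1$, (F3) applies and yields the lower bound.

Finally, $\alpha_{n,p}\ge1/n$ implies $\alpha_{n,p}^{\theta^k}\ge\exp(-\theta^k\log n)$. This is at least $e^{-1}$ when $p\ge12+C\log\log(3n)$. ∎

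### A.3 Proof of Theorem 2

**(a)** Repeat the preceding proof with Lemma 4(b) in place of Lemma 4(a). Since $q\delta\ge c/n$, the condition $p\ge C\log(2n)$ makes $\vartheta^k$ smaller than the lower bound in Lemma 3. The squared separation is then at least $c\alpha_{n,p}$, and the divergence bound is unchanged. The upper bound follows from Theorem 1.

**(b)** For small $c$, the hypothesis forces $p$ to be large. Keep $q$ and $k$ as above, and take the largest $\delta$ allowed in Lemma 3, so that $\log|\Omega|\ge c_2p^{2+1/\beta}$.

Let $H_\omega$ be $G_\omega$ followed by the layers of Lemma 4(b), using only $X_2,\dots,X_p$. For a uniform base, $H_\omega(\mathbf x,\cdot)$ is itself the quantile function. Integrating over $u\in[0.49,0.51]$ gives $\|H_\omega-H_{\omega'}\|_{P_0}^2\ge c_3$ for $\omega\neq\omega'$.

A response now reveals a real number. We limit its information content with a nuisance layer. Put $K=10n^2$, $\tau=aK^{-\beta}$ and
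$$T^s(x,u)=u+\tau\chi_0(u)h_s(x),\qquad m_{\omega,s}(\mathbf x)=H_\omega(\mathbf x,\cdot)\circ T^s(x_1,\cdot).$$
For a small constant $a\le1/12$, the layer $T^s$ is $\eta$-regular, and Lemma 1 gives $\|m_{\omega,s}-H_\omega\|_{P_0}^2\le\tau\le c_3/16$. Draw $\omega\in\Omega$ and $s\in[-1,1]^K$ uniformly and independently.

Under threshold noise, $Y_i$ is the function $u\mapsto\mathbf 1\{u>Z_i\}$, where $Z_i$ solves
$$T^s(X_{i1},Z_i)=Z_i^*,\qquad Z_i^*=H_\omega(\mathbf X_i,\cdot)^{-1}(U_i).$$
With probability at least $9/10$, the $X_{i1}$ lie in distinct bins and all satisfy $|\sin(2\pi KX_{i1})|\ge1/(20n)$. Condition on such a design and on $\omega$. The $Z_i$ are then independent, because they involve different coordinates of $s$. There are two cases.

- Given a value $U_i\in[1/3,2/3]$, we have $Z_i^*\in[1/3,2/3]$ and $Z_i=Z_i^*-\tau h_s(X_{i1})$. This is uniform on an interval of length at least $2\tau(20n)^{-k_0}$.
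- Otherwise $Z_i^*=U_i$. Since $T^s(x,\cdot)$ is 2-Lipschitz, this case contributes at most $2$ to the density of $Z_i$.

Thus each $Z_i$ has a density on $[0,1]$ bounded by $B=(2n)^C$. Given such a design, any estimator $\hat\omega$ is correct with probability at most $B^n/|\Omega|$, since its decision regions partition $[0,1]^n$. This is at most $1/10$ under the hypothesis. Hence $\mathbb P(\hat\omega\ne\omega)\ge4/5$.

Given any regression estimator, let $H_{\hat\omega}$ be the nearest member of the family. If $\hat\omega\ne\omega$, the estimator is at distance at least $\sqrt{c_3}/2$ from $H_\omega$, and so at least $\sqrt{c_3}/4$ from $m_{\omega,s}$. Its Bayes risk is at least $c_3/20$. ∎

### A.4 Proof of Theorem 3

**(a)** Let $Q$ be the product of the marginals of $P$. Put $f(\mathbf x)=\|\tilde m(\mathbf x)-m(\mathbf x)\|_2^2\in[0,1]$. Admissibility involves only the marginals, so (S.3) gives $\mathbb E_Qf\le4\alpha_{n,p}$. For $\lambda=\log(1/\alpha_{n,p})$, the variational inequality for relative entropy yields
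$$\lambda\,\mathbb E_Pf\le I(P)+\log\mathbb E_Qe^{\lambda f}\le I(P)+\log(1+e^\lambda\mathbb E_Qf)\le I(P)+\log5.$$
Now apply Lemma 2 and (S.2), noting that $\alpha_{n,p}\le1/\lambda$.

The lower bounds rest on the following lemma.

**Lemma 5.** *Let $(X,X')$ have a law $\Pi$ with uniform marginals. Let $\xi,\xi'$ be polynomials with mean zero and modulus at most one on $[0,1]$, such that*
$$r=\mathbb E\,\xi(X)\xi'(X')>0,\qquad\mathbb E\big|\mathbb E[\xi'(X')\mid X]\big|\le\Lambda r.$$
*Suppose that the design contains $J$ successive disjoint pairs of coordinates, each with law $\Pi$. Suppose also that the conditional law of each pair, given the earlier pairs, has expected total variation distance at most $\zeta$ from $\Pi$.*

*There is $c'>0$, depending only on $\beta,L,\eta,\xi,\xi',\Lambda$, such that $R_\eta(n,P)\ge c_\psi/64$ whenever*
$$\zeta\le c'r\qquad\text{and}\qquad\log(2n)\le c'r^2J.$$
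*This holds without noise, for any known base with $\mu([1/4,3/4])\ge1/2$.*

**(b)** A law on the unit square is determined by its moments. Since $X_1$ and $X_2$ are dependent, suitable polynomials exist, and we may take $\Lambda=1/r$. Use the pairs $(X_{gk-1},X_{gk})$ for $k\le\lfloor p/g\rfloor$. By absolute regularity, $\zeta\le c'r$ for a large fixed $g$, and Lemma 5 applies.

**(c)** Here $I(P_\rho)=-\frac{p-1}2\log(1-\rho^2)\le\rho^2p$, so part (a) gives the upper bound.

For $\rho\ne0$, take $\xi(x)=2x-1$ and $\xi'=\operatorname{sign}(\rho)\,\xi$. The formula for Spearman's correlation gives $r=\frac2\pi\arcsin(|\rho|/2)\ge|\rho|/\pi$. The maximal correlation of a Gaussian pair is $|\rho|$ (Lancaster, 1957), so $\Lambda=\pi$ is permitted.

For the pairs used in (b), the Markov property and Pinsker's inequality give $\zeta\le|\rho|^{g-1}\le2^{2-g}|\rho|$. One fixed $g$ therefore works for all $|\rho|\le1/2$. Lemma 5 gives $\log\{2n_t(P_\rho)\}\ge c\rho^2p$.

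It remains to obtain the term $\log p$. Select $p'=\lfloor\sqrt p\rfloor$ coordinates at spacing $p'$. By the same inequality, their joint law is within $p'2^{-p'}$ of the uniform law in total variation. Consider models that use only these coordinates. Given them, the other coordinates have a known law, and by convexity they can be averaged out of any estimator.

For $n\le p'$ we have $\alpha_{n,p'}=1$. Coupling the $n$ sample points and the test point, Theorem 1 gives $R(n,P_\rho)\ge c-(n+1)p'2^{-p'}$. Thus $n_t(P_\rho)>p'$ for small $t$ and large $p$. The two lower bounds together prove the claim. ∎

### A.5 Proof of Lemmas

#### A.5.1 Proof of Lemma 2

Put $Z_f=\|Y-f(\mathbf X)\|_2^2-\|Y-m(\mathbf X)\|_2^2$, and let $\bar Z_f$ be its sample mean. Then $|Z_f|\le1$, $\mathbb EZ_f=\|f-m\|_P^2$ and $\mathbb EZ_f^2\le4\mathbb EZ_f$.

The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{-Z_f/8}\le e^{-\mathbb EZ_f/16}$. Hence $\mathbb E\exp\{\frac n{16}(\mathbb EZ_f-2\bar Z_f)\}\le1$. Summing over $f$ and using Jensen's inequality,
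$$\mathbb E\max_f(\mathbb EZ_f-2\bar Z_f)\le16n^{-1}\log|\mathcal F|.$$
The fitted function minimizes $\bar Z_f$, and $\mathbb E\min_f\bar Z_f\le\min_f\mathbb EZ_f$. Projection onto $\mathcal W$ does not increase the distance to $m(\mathbf x)$. ∎

#### A.5.2 Proof of Lemma 3

We alternate small perturbations that carry $\omega$ with common layers that act on a much larger scale. The common layers bring most nearby states closer together and separate a few of them widely. This prevents later perturbations from cancelling earlier ones.

**Step 1: the layers.** Choose a small constant $w\le1/200$. Put $\gamma=w/32$, and then choose a small constant $a\le\gamma/3$. Let $\ell$ be the power of two in $(w/(2\sqrt q),\,w/\sqrt q]$. If the constant in the lemma is small, then $\delta\le\ell^2$. In particular, $1/\ell$ and $\ell/\delta$ are integers. For small $w$ we have $|\mathcal H_\ell|\ge1/\ell$, so we can fix distinct $g_0,\dots,g_{1/\ell-1}\in\mathcal H_\ell$.

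Let $\kappa$ be the continuous trapezoid that vanishes outside $[0,1]$ and equals one on $[\gamma,1-\gamma]$. Let $\chi$ be the continuous trapezoid that vanishes outside $[1/3,2/3]$ and equals one on $[0.4,0.6]$. Every layer has the form $u+\chi(u)\Delta(x,u)$, with one of the following displacements.

| Layer | $\Delta(x,u)$ |
|---|---|
| spread | $w(x-1/2)$ |
| shift | $\ell(x-1/2)$ |
| code, in block $b$ | $a\delta\sum_{0\le k<1/\delta}\kappa(u/\delta-k)\,\omega_{b,k}(x)$, with $\omega_{b,k}\in\mathcal H_\delta$ |
| mix | $a\ell\sum_{0\le k<1/\ell}\kappa(u/\ell-k)\,g_k(x)$ |

At each $u$, at most one term of each sum is nonzero. Every $\chi\Delta$ has mean zero in $x$, Hölder norm at most $C(w+a)$ in $x$, and Lipschitz constant at most $C(w+a/\gamma)$ in $u$. Choosing $w$ and then $a$ small makes all layers $\eta$-regular.

The composition $G_\omega$ consists of one spread layer followed by $q$ blocks, each in the order shift, code, shift, mix. Only the code layers depend on $\omega$, and two versions of a code layer differ by at most $2a\delta$. Lemma 1 therefore gives the upper bound $2aq\delta\le q\delta$.

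**Step 2: the code.** The index $\omega$ is a word of length $S=q/\delta$ over the alphabet $\mathcal H_\delta$. At most $2^S|\mathcal H_\delta|^{(1-w/8)S}$ words agree with a given word in more than $wS/8$ positions. Greedy selection gives a set $\Omega$ in which distinct words agree in at most $wS/8$ positions, with
$$\log_2|\Omega|\ge S\Big(\frac{w\,\delta^{-1/\beta}}{64}-1\Big)\ge cq\,\delta^{-1-1/\beta}$$
for small $\delta$.

Fix $\omega\ne\omega'$ and a starting point $u\in[0.49,0.51]$. Call a point $v\in[k\delta,(k+1)\delta)$ *good for block $b$* if
$$\omega_{b,k}\ne\omega'_{b,k}\qquad\text{and}\qquad v/\delta-k\in[2\gamma,1-2\gamma].$$
Let $B_b\subset[0,1)$ be the set of points that are not good. Its Lebesgue measure satisfies
$$\frac1q\sum_{b=1}^q|B_b|\le\frac w8+4\gamma=\frac w4. \tag{S.4}$$

**Step 3: the state is often good.** Let $V_b$ and $V_b'$ be the states of the two compositions just before the code layer of block $b$. Each sequence of states is a martingale with total variance at most $w^2+4q\ell^2\le5w^2$. By Kolmogorov's inequality, each leaves $[0.45,0.55]$ with probability at most $5w^2/0.04^2<1/8$.

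Consider the auxiliary chain on the circle $\mathbb R/\mathbb Z$ obtained from $G_\omega$ by omitting $\chi$. It agrees with the true chain until that chain leaves $[0.45,0.55]$.

All members of $\mathcal H_\delta$ and $\mathcal H_\ell$ have the same law under a uniform argument. Hence the law of $\Delta(X,v)$ depends only on $v$ modulo $\ell$. Every transition therefore preserves the class of probability measures that are invariant under rotation by $\ell$, and a shift layer sends each such measure to Lebesgue measure.

After the spread layer, the law of the auxiliary chain is dominated by $1/w$ times Lebesgue measure. By positivity of the transitions, the same holds after every shift layer. It follows that the event
$$A_b=\{V_b,V_b'\in[0.45,0.55],\ V_b\notin B_b\}$$
has probability at least $3/4-|B_b|/w$. By (S.4),
$$\sum_{b=1}^q\mathbb P(A_b)\ge q/2. \tag{S.5}$$

**Step 4: the code layer separates the states.** Condition on the past before the code layer, on the event $A_b$. We claim that with probability at least $c_\psi/8$, the difference $D$ of the states after this layer satisfies $|D|\ge a\delta$.

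If $|V_b-V_b'|\ge3a\delta$, this is certain. Otherwise, since $3a\le\gamma$, both states lie on the plateau of the same trapezoid. For its index $k$,
$$D=V_b-V_b'+a\delta(\omega_{b,k}-\omega'_{b,k})(X).$$
The claim follows from (S.1), used with the sign of $V_b-V_b'$.

**Step 5: the mix layer creates variance.** Now condition also on the code layer. The next shift translates both states by the same amount, and they stay in $[0.4,0.6]$. So $D$ is unchanged, while the first state $V$ becomes uniform on an interval of length $\ell$. The mix layer then changes $D$ by
$$\Xi=a\ell\sum_kd_k\,g_k(X),\qquad d_k=\kappa(V/\ell-k)-\kappa\{(V-D)/\ell-k\}.$$
This increment has conditional mean zero. By regularity, $|\Xi|\le|D|$.

At most two of the $d_k$ are nonzero, and if two are, they have opposite signs. So (S.1) gives
$$\Big\|\sum_kd_kg_k\Big\|_2^2\ge\tfrac14\|\psi\|_2^2\sum_kd_k^2.$$
Put $t=|D|/\ell$. Averaging over $V$,
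$$\mathbb E\sum_kd_k^2=\int_{\mathbb R}\{\kappa(s)-\kappa(s-t)\}^2ds\ge\frac{\min(t^2,1)}{32}.$$
For the inequality, note that $\kappa(s)-\kappa(s-t)$ is supported on a set of measure at most two. Its integral over $(-\infty,1/2]$ is $\int_{1/2-t}^{1/2}\kappa\ge\min(t,1/4)$, and the Cauchy–Schwarz inequality applies. Conditionally, therefore,
$$\mathbb E\,\Xi^2\ge c\min(D^2,\ell^2). \tag{S.6}$$

**Step 6: a convex potential.** Define the twice continuously differentiable function
$$F(z)=\frac{|z|}{a\delta}-\log\Big(1+\frac{|z|}{a\delta}\Big)+\frac{z^2}{\ell^2},\qquad F''(z)=\frac1{(a\delta+|z|)^2}+\frac2{\ell^2}.$$
The difference of the two states is a martingale starting at zero. By convexity, no layer decreases the conditional expectation of $F$ of this difference.

Suppose that $A_b$ occurs and $|D|\ge a\delta$. For $z$ between $D$ and $D+\Xi$ we have $a\delta+|z|\le3|D|$, so
$$F''(z)\ge\tfrac19\max(D^{-2},\ell^{-2}).$$
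By Taylor's formula and (S.6), the shift and mix layers then raise the conditional expectation of $F$ by at least a constant.

Let $D_{\rm end}$ be the final difference. Step 4 and (S.5) give $\mathbb EF(D_{\rm end})\ge cq$. On the other hand, $\delta\le\ell^2$ implies $F(z)\le2|z|/(a\delta)$ for $|z|\le1$. Hence $\mathbb E|D_{\rm end}|\ge cq\delta$. ∎

#### A.5.3 Proof of Lemma 4

**(a)** For $0<v\le1$, let $S_v$ be the floor function convolved with a fixed smooth even probability density, rescaled to $[-v/2,v/2]$. Since $\int_0^1\lfloor t+x\rfloor dx=t$, we have
$$\int_0^1S_v(t+x)\,dx=t,\qquad|S_v(t+x)-t|\le1\quad(0\le x\le1).$$
For small $s>0$, put $v=As^{1/\beta}$ and define the *rounding layer at scale $s$* by
$$T(x,u)=s\,S_v(u/s+x),\qquad1/4\le u\le3/4.$$
Extend it linearly in $u$ so that it fixes $0$ and $1$. Conditions (T1) and (T2) hold. The $j$th derivative of the displacement in $x$ is at most $C_jsv^{-j}$, so its Hölder norm is at most $Csv^{-\beta}=CA^{-\beta}$. Thus (T3) holds for a large constant $A$.

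The layer moves points by at most $s$. It sends each $u\in[1/4,3/4]$ into $s\mathbb Z$ with probability at least $1-v$.

Choose $r_*\le1/24$ such that
$$Ar_*^{1/\beta}\le1,\qquad r_*^{1/(2\beta)}\le\tfrac12,\qquad\sum_{j\ge0}2A(2^{-j}r_*)^{1/(2\beta)}\le\tfrac12.$$
Put $r_i=r^{\theta^i}$, and let $k'$ be the largest $i\le k$ with $r_i\le r_*$. Use rounding layers at scales $r_1,\dots,r_{k'}$, followed by identity layers. For $1\le i\le k'$,
$$r_{i-1}=r_i^{1+1/(2\beta)}\le r_i/2.$$
The total displacement is thus at most $1/12$, and the states stay in $[1/4,3/4]$.

Let $D_i$ be the difference after $i$ layers, and put $\Psi_i=\mathbb E[|D_i|\mathbf 1\{|D_i|\ge r_i/2\}]$. Then $\Psi_0\ge r/2$.

Given the past, $|D_i|$ has mean $|D_{i-1}|$ by Lemma 1. The event $0<|D_i|<r_i/2$ requires one of the states to miss $r_i\mathbb Z$. Its contribution to this mean is therefore at most
$$\frac{r_i}2\cdot2Ar_i^{1/\beta}=Ar_i^{1/(2\beta)}r_{i-1}.$$
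Restricting to $|D_{i-1}|\ge r_{i-1}/2$ gives $\Psi_i\ge(1-2Ar_i^{1/(2\beta)})\Psi_{i-1}$. Hence $\Psi_{k'}\ge r/4$ and $\mathbb ED^2\ge r\,r_{k'}/8$. Finally,
$$r_{k'}\ge\min(r^{\theta^k},r_*^{1/\theta})\ge c\,r^{\theta^k}.$$

**(b)** On $[1/3,2/3]$ use the coordinate $z=3u-1$ and the layer
$$z\mapsto z+a\xi z(1-z),\qquad\xi=2x-1.$$
It is $\eta$-regular for small $a$. It multiplies $z(1-z)$ by $\{1+a\xi(1-z)\}(1-a\xi z)$. One factor increases in $\xi$ and the other decreases. By Chebyshev's association inequality, the expected square root of the product is at most
$$\mathbb E\sqrt{1+a\xi(1-z)}\ \cdot\ \mathbb E\sqrt{1-a\xi z}\ \le\ \mathbb E\sqrt{1+a\xi/2}\ =:\ \vartheta<1.$$
Here we used that $t\mapsto\mathbb E\sqrt{1+t\xi}$ is even and concave, and that $\max(z,1-z)\ge1/2$. After $k$ layers, therefore, $\mathbb E\,z(1-z)\le\vartheta^k/4$.

For all $z,z'\in[0,1]$,
$$(z-z')^2\ge|z-z'|-z(1-z)-z'(1-z').$$
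Take expectations and apply Lemma 1. ∎

#### A.5.4 Proof of Lemma 5

**Step 1: a ratchet.** Choose a small $a$ with $a(4+6\Lambda)\le1/4$, and put $\sigma=ar/16$ and $\lambda=a/\sigma$. For a state $u$, write
$$z=|2u-1|,\qquad y=\log\frac z{1-z}.$$
The ratchet layers fix $0$, $1/2$ and $1$, and preserve each side of $1/2$. They act by $z\mapsto z+vz(1-z)$. For a pair $(X,X')$ and an offset $t_0$, the two layers use
$$v=\sigma\xi(X)\cos(\lambda y+t_0)\qquad\text{and then}\qquad v=\pm\sigma\xi'(X')\sin(\lambda y+t_0),$$
each evaluated at the current $y$. The displacements are centered, with Lipschitz constant at most $\sigma(1+\lambda)\le2a$. For small $a$ the layers are $\eta$-regular.

One layer changes $y$ by $\log\{1+v(1-z)\}-\log(1-vz)$. This differs from $v$ by at most $\sigma^2$, and so has modulus at most $2\sigma$.

Fix the state before a pair, and let $t=\lambda y+t_0$. After the first layer, the phase $t'$ satisfies $|t'-t-a\xi(X)\cos t|\le a^2$. Hence
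$$\sin t'=\sin t+a\xi(X)\cos^2t+E(X),\qquad|E|\le3a^2,$$
and $|\mathbb E\,\xi'(X')E(X)|\le3a^2\Lambda r$. Under $\Pi$, the expected change of $y$ over the pair, multiplied by the chosen sign, is at least
$$\sigma ar(\cos^2t-3a\Lambda)-2\sigma^2.$$

A *block* consists of two pairs with the same sign and with offsets $0$ and $\pi/2$. Over the first pair, $\lambda y$ changes by at most $4a$, so the two squared cosines sum to at least $1-4a$. Under $\Pi\otimes\Pi$, the signed expected change over a block is therefore at least
$$\sigma ar(1-4a-6a\Lambda)-4\sigma^2\ge8\sigma^2. \tag{S.7}$$
The change itself is at most $8\sigma$ in modulus.

**Step 2: many blocks.** Run $q$ blocks with the same sign, from a state determined by earlier pairs. The conditional law of a block has expected total variation distance at most $2\zeta$ from $\Pi\otimes\Pi$. The total shortfall of the conditional drifts from (S.7) thus has expectation at most $32q\sigma\zeta$. The martingale part has variance at most $64q\sigma^2$.

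Apply Markov's inequality to the shortfall and Chebyshev's inequality to the martingale part, each at level $2q\sigma^2$. Outside an event of probability
$$f=\frac{16\zeta}\sigma+\frac{16}{q\sigma^2},$$
either the starting state is one of the three fixed points, or $y$ moves by at least $4q\sigma^2$ in the chosen direction.

**Step 3: the alternatives.** Put $q=\lfloor(J-1)/4\rfloor$, $K=2n$ and $\tau=aK^{-\beta}$. For small $c'$, the hypotheses imply
$$f\le c_\psi/3,\qquad e^{-4q\sigma^2}\le\tau/2.$$
For $s\in\{\pm1\}^K$, let $m_s$ consist of three stages:

1. $q$ blocks with the negative sign;
2. the $\eta$-regular layer $u+\tau\chi_0(u)h_s(X_*)$, where $X_*$ is the first coordinate of the next pair;
3. $q$ blocks with the positive sign.

Start $m_s$ and $m_{-s}$ at the same $u\in[1/4,3/4]$, so that $y\le0$. Except with probability $f$, the first stage ends within $\tau/4$ of $1/2$. The event $|h_s(X_*)|\ge1/2$ has probability $2c_\psi$. When both occur, the second stage places the two states on opposite sides of $1/2$, each with $z\ge\tau/2$ and so with $y\ge-4q\sigma^2$. Except with probability $2f$, the third stage brings both to $z\ge1/2$.

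The final states therefore differ by at least $1/2$ with probability at least $2c_\psi-3f\ge c_\psi$. Integrating over $\mu$,
$$\|m_s-m_{-s}\|_P^2\ge c_\psi/8.$$

**Step 4: unobserved bins.** Give $s$ the uniform prior and let $Y=m_s(\mathbf X)$. When $X_*$ lies in bin $l$, the value $m_s(\mathbf X)$ depends on $s$ only through $s_l$. With probability at least $1-n/K=1/2$, no observation has $X_*$ in this bin, and $s_l$ is then uniform given the data. In that case the posterior expected loss on the bin is at least a quarter of the bin's contribution to $\|m_s-m_{-s}\|_P^2$. Summing over the bins gives a Bayes risk of at least $c_\psi/64$. ∎

**Remark.** If the pairs are mutually independent and $\mu$ is the point mass at $1/2$, reflection about $1/2$ shows that every alternative satisfies $\mathbb E_\oplus Y=\mu$. For such designs the exponential lower bound holds even when this identity is imposed as part of the model.
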